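\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\Can}{\{0,1\}^{\mathbb{N}}}
\newcommand{\one}{\mathbf{1}}

\title{The Existence of Simultaneous Generalization Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\F=(f_t)_{t\in T}$ be a Borel family of $[0,1]$-valued functions on a
standard measurable space. A generalization bound is a finite-sample upper
confidence bound for all the means $\mu(f_t)$ at once. It is consistent if
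it is asymptotically tight for each fixed $t$ and $\mu$. We prove the
equivalence of three properties:
\begin{enumerate}
\item $\F$ has a consistent generalization bound on every dominated model.
\item Under every probability measure, $\F$ is approximated almost everywhere
from above by countably many brackets.
\item $\F$ does not cut out all the open subsets of a Cantor set.
\end{enumerate}
In fact, any bound that is valid for all densities with respect to a given
measure is asymptotically matched by a union bound over brackets. On the
model of all distributions, any Borel bound is asymptotically matched by a
split-sample form of structural risk minimization, and we give a
probability-free criterion for a consistent one to exist. Gaussian kernel
classifiers in the plane satisfy 1--3 but fail this criterion.
\end{abstract}

\section{Main results}
\label{sec:intro}

Let $(X,\X)$ be a standard measurable space, and let $\F=(f_t)_{t\in T}$ be
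a family of measurable functions $X\to[0,1]$. We observe i.i.d.\ variables
$X_1,\dots,X_n$ with unknown law $\mu$, and denote their empirical measure
by $\mu_n$. A guarantee on $\mu(f_t)$ that remains correct however $t$ is
selected from the data must hold for all $t$ simultaneously. The level
$0<\delta<1$ is fixed throughout.

\begin{defn}
\label{defn:bound}
Let $\Pm$ be a set of probability measures on $X$. A \emph{generalization
bound} for $\F$ on the model $\Pm$ is a family of universally measurable
functions $U_n(t)=U_n(t;\cdot):X^n\to[0,\infty)$ such that, for every
$\mu\in\Pm$ and $n\ge1$,
$$
 \mu(f_t)\le U_n(t;X_1,\dots,X_n)\quad\text{for all }t\in T
$$
outside an event of probability at most $\delta$. The bound is
\emph{consistent} if $\mu^n\{U_n(t)<q\}\to1$ whenever $\mu\in\Pm$, $t\in T$
and $q>\mu(f_t)$.
\end{defn}

We consider two kinds of models. The \emph{dominated model} $\Pm(\lambda)$
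consists of all laws that are absolutely continuous with respect to a
probability measure $\lambda$; the set of all densities on $\mathbb{R}^d$
is an example. A bound on the model of all laws is called
\emph{distribution-free}. Two-sided confidence intervals are covered by
adjoining the functions $1-f_t$ to $\F$.

The classical source of such bounds is the universal Glivenko-Cantelli
property, which asks that $\sup_t|\mu_n(f_t)-\mu(f_t)|\to0$ a.s.\ for every
$\mu$. Under the usual measurability conditions, Rademacher averages turn it
into a consistent bound whose width does not depend on $t$
\cite{BBL02,Kol01}. Van Handel \cite{vH13} proved that a separable class
has this property if and only if its bracketing numbers are finite under
every law, if and only if it contains no Boolean $\sigma$-independent
sequence. Many classes in use, such as polynomial classifiers of
unrestricted degree, are too large for this. They are handled by letting the
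width depend on $t$ and on the data, as in structural risk minimization
\cite{Vap98} and its data-dependent refinements \cite{SBWA98}. This paper
determines when any method of this kind can succeed.

Two notions take the place of finite bracketing and Boolean independence.

\begin{defn}
\label{defn:bracket}
$\F$ is \emph{countably bracketed} under $\lambda$ if there are measurable
$g_1,g_2,\ldots:X\to[0,1]$ such that for every $t\in T$ and $\varepsilon>0$,
some $k$ satisfies $f_t\le g_k$ $\lambda$-a.e.\ and
$\lambda(g_k-f_t)<\varepsilon$.
\end{defn}

\begin{defn}
\label{defn:cut}
$\F$ \emph{cuts out the open subsets of a Cantor set} if there are levels
$\alpha<\beta$ and a measurable map $\iota:\Can\to X$ such that for every
open $O\subseteq\Can$, some $t\in T$ satisfies
$$
 f_t\circ\iota>\beta\ \text{ on }O,\qquad
 f_t\circ\iota<\alpha\ \text{ off }O.
$$
\end{defn}

Such a map $\iota$ is necessarily injective. We call $\F$ a \emph{Borel
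family} if $T$ is Polish and $(t,x)\mapsto f_t(x)$ is jointly measurable.
Every image admissible Suslin class \cite{Dud99} with values in $[0,1]$ can
be indexed in this way. No separability of $\F$ is assumed.

\begin{thm}
\label{thm:main}
For a Borel family $\F$, the following conditions are equivalent.
\begin{enumerate}
\item $\F$ has a consistent generalization bound on $\Pm(\lambda)$ for every
$\lambda$.
\item $\F$ is countably bracketed under every probability measure $\lambda$.
\item $\F$ does not cut out the open subsets of a Cantor set.
\end{enumerate}
\end{thm}

The implication $1\Rightarrow2$ comes from a stronger statement. It concerns
one measure $\lambda$ at a time, requires no regularity in $t$, and applies
to bounds that need not be consistent. Any sequence $g_1=1,g_2,g_3,\ldots$
of measurable functions $X\to[0,1]$ defines a \emph{bracketing bound}
\begin{equation}
\label{eq:occam}
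 V_n(t)=\inf\bigg\{\mu_n(g_k)+\sqrt{\frac{\log(2^k/\delta)}{2n}}\ :\
 f_t\le g_k\ \ \lambda\text{-a.e.}\bigg\},
\end{equation}
which is valid on $\Pm(\lambda)$ by Hoeffding's inequality and a union bound
over $k$. This is the Occam argument \cite{BEHW87} applied to brackets. It
turns out that nothing does better in the limit.

\begin{defn}
A bound $V$ on $\Pm$ \emph{subsumes} a bound $U$ on $\Pm$ if for all
$t\in T$, $\mu\in\Pm$ and $q>0$,
$$
 \mu^n\{U_n(t)<q\}>\delta\ \text{ for some }n
 \qquad\Longrightarrow\qquad
 \limsup_{N\to\infty}V_N(t)\le q\ \text{ a.s.}
$$
\end{defn}

Thus whatever $U$ certifies more often than it is allowed to err is
certified by $V$ in the limit. A bound that subsumes a consistent bound is
consistent.

\begin{thm}
\label{thm:fixed}
Let $\F$ be an arbitrary family of measurable functions $X\to[0,1]$, and let
$\lambda$ be a probability measure. Every generalization bound for $\F$ on
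$\Pm(\lambda)$ is subsumed by a bracketing bound. A consistent bound on
$\Pm(\lambda)$ exists if and only if $\F$ is countably bracketed under
$\lambda$.
\end{thm}

The uniform theory behaves differently for a single measure: independent
events of probabilities $1/j$ form a Glivenko-Cantelli class with infinite
bracketing numbers. As in \cite{vH13}, the necessity of brackets means that
a property defined through i.i.d.\ sampling extends to dependent data.

\begin{cor}
\label{cor:dep}
Suppose $\F$ has a consistent generalization bound on $\Pm(\lambda)$, and
let $0<v_n\to0$. Then a single bound is valid and consistent for all
sequences $(X_i)$, independent or not, that have a common marginal
$\mu\ll\lambda$ and satisfy $\operatorname{Var}\mu_n(g)\le v_n$ for all $n$
and all measurable $g:X\to[0,1]$.
\end{cor}

This includes pairwise independent sequences, and strongly mixing sequences
with any prescribed mixing rate.

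We now turn to distribution-free bounds. There is no longer a reference
measure from which brackets could be computed in advance, and part of the
sample must be spent on organizing the class. Let
$X^{<\omega}=\bigcup_{s\ge0}X^s$. A \emph{coloring} of a Borel family is a
measurable map $\chi:T\times X^{<\omega}\to\{1,2,\ldots\}$, and its
\emph{cells} are
$$
 [t,S]=\{u\in T:\chi(u,S)=\chi(t,S)\}.
$$
Writing $S_s=(X_1,\dots,X_s)$, define the \emph{split bound}
\begin{equation}
\label{eq:split}
 V^\chi_n(t)=\min_{0\le s<n}\Bigg\{
 \sup_{u\in[t,S_s]}\frac1{n-s}\sum_{i=s+1}^nf_u(X_i)
 +\sqrt{\frac{\log(2^{s+1+\chi(t,S_s)}/\delta)}{2(n-s)}}\Bigg\}.
\end{equation}
The first $s$ observations choose a countable partition of the class, and
the others bound the largest mean in each cell. We will check that $V^\chi$
is always a distribution-free bound. A bound is called \emph{Borel} if each
$U_n$ is jointly measurable on $T\times X^n$.

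\begin{thm}
\label{thm:free}
Let $\F$ be a Borel family. Every distribution-free Borel bound for $\F$ is
subsumed by a split bound. Moreover, the following conditions are
equivalent.
\begin{enumerate}
\renewcommand{\theenumi}{\alph{enumi}}
\item $\F$ has a consistent distribution-free Borel bound.
\item Some split bound is consistent.
\item Some coloring has this property: for every $t\in T$, $\beta>0$ and
uncountable measurable set $P\subseteq\{f_t<\beta\}$, there are distinct
points $x_1,\dots,x_s,w_1,\dots,w_m\in P$, with $s\ge0$ and $m\ge1$, such
that
$$
 \min_{j\le m}f_u(w_j)<\beta\quad\text{for every }u\in[t,(x_1,\dots,x_s)].
$$
\end{enumerate}
\end{thm}

Condition $c$ involves neither measures nor estimates. In particular, the
existence of a consistent bound does not depend on $\delta$ in any of the
three theorems.

For the uniform property, convergence under each law already yields a
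distribution-free bound. One could hope that the conditions of Theorems
\ref{thm:main} and \ref{thm:free} coincide in the same way. They do not, and
familiar classes tell them apart. For a space $H$ of functions on
$\mathbb{R}^d$, put $\F_H=(\one_{\{g>0\}})_{g\in H}$. Let $H_d$ be the
reproducing kernel Hilbert space of the Gaussian kernel $e^{-|x-y|^2/2}$ on
$\mathbb{R}^d$.

\begin{prop}
\label{prop:kernel}
\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item $\F_{H_1}$ has a consistent distribution-free Borel bound.
\item $\F_{H_2}$ has a consistent bound on every dominated model, but has no
consistent distribution-free Borel bound.
\item If $H$ is a space of continuous functions containing
$C_c^\infty(\mathbb{R}^d)$, such as a Sobolev space of order greater than
$d/2$, then $\F_H$ has no consistent bound on the model of all Lebesgue
densities.
\end{enumerate}
\end{prop}

The negative statements come from laws that charge the decision boundary
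$\{g=0\}$. Margin bounds visibly fail to be tight for such laws. The
proposition shows that no other method can repair this for the whole class.

The dependence of the cells on the sample cannot be dispensed with.
Structural risk minimization over a hierarchy fixed in advance may fail even
if each level is charged its exact uniform deviation.

\begin{prop}
\label{prop:srm}
There is a Borel family that has a consistent distribution-free Borel bound
and the following property. For any sets $T_1,T_2,\ldots\subseteq T$ there
exist $t$ and $\mu$ such that, whenever $t\in T_k$,
$$
 \sup_{u\in T_k}\{\mu(f_u)-\mu_n(f_u)\}=\tfrac12
 \quad\text{a.s.\ for every }n.
$$
\end{prop}

Let us be clear about the scope of these results. The bounds are valid at
each sample size, but the comparison between bounds is asymptotic. We make
no claim about rates, and \cite{vH13} shows that bracketing numbers can be
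very large even for Vapnik-Chervonenkis classes. Nothing here prevents one
from evaluating a single selected hypothesis on held-out data. Finally, we
do not know whether condition $c$ of Theorem \ref{thm:free} can be expressed
through one forbidden configuration, as in Theorem \ref{thm:main}.

When the sample size needed for each $t$ may depend on neither the law nor
the data, the corresponding learning problem was solved by Benedek and Itai
\cite{BI94}, and the answer is a countable union of Vapnik-Chervonenkis
classes. Data-dependent hierarchies were introduced in \cite{SBWA98}, and
Lugosi and Nobel \cite{LN99} used one part of the sample to discretize the
class. Those papers give sufficient conditions. Li and Xu \cite{LX26}
characterize when a given data-independent complexity functional yields a
pointwise bound, which is a different question from whether a consistent
bound exists. Impossibility theorems for confidence bounds on a single
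functional go back to \cite{BS56,Don88}. In our setting each single mean has
a consistent bound, and the obstruction lies in simultaneity alone.

Several ideas in the proofs are borrowed. Testing a procedure on the
empirical measure of a much larger sample is a known device \cite{Bar20}.
Gollakota, Klivans and Kothari \cite{GKK23} use it to show that Rademacher
complexity governs testable learning, which is the closest uniform
counterpart of our necessity statements. Removing all open sets on which an
approximation is possible is the standard first step in dichotomies such as
\cite{Sol94}. The oscillating set that remains plays the role of the weakly
dense sets of \cite{BFT78,vH13}. Countable bracketing is akin to the notion
of a countably determined measure \cite{MP11}, and Lemma \ref{lem:onesided}
is a one-sided relative of Talagrand's theorem \cite{Tal87}. The main new
step is in section \ref{sec:fixed}: when countably many brackets do not
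suffice, a function of the class can be raised at the unobserved points, one
point at a time, without changing what the bound certifies on the observed
ones.

Theorem \ref{thm:fixed} and Corollary \ref{cor:dep} are proved in section
\ref{sec:fixed}, Theorem \ref{thm:main} in section \ref{sec:main}, and
Theorem \ref{thm:free} in section \ref{sec:free}. The examples are treated
in section \ref{sec:examples}. Appendix \ref{app:dst} collects the facts we
need from descriptive set theory.

\section{Proof of Theorem \ref{thm:fixed}}
\label{sec:fixed}

Here $T$ is an arbitrary set, and $U$ is a generalization bound on
$\Pm(\lambda)$. The work lies in the following proposition, which involves
only one sample size.

\begin{prop}
\label{prop:key}
Let $\mu\in\Pm(\lambda)$, $n\ge1$ and $0<q<q'$, and put
$$
 T^*=\{t\in T:\mu^n\{U_n(t)<q\}>\delta\}.
$$
There are countably many measurable functions $g:X\to[0,1]$ with
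$\mu(g)\le q'$ such that each $f_t$, $t\in T^*$, lies below one of them
$\mu$-a.e.
\end{prop}

\begin{proof}
Call a subset of $T^*$ \emph{small} if the conclusion holds for it.
Countable unions of small sets are small. We assume that $T^*$ is not small,
and construct a law under which $U$ is invalid.

\emph{Step 1: upper envelopes.}
Let $G_t\subseteq\{U_n(t)<q\}$ be a measurable subset of the same
$\mu^n$-measure. The pseudometric
$$
 d(t,u)=\mu(|f_t-f_u|)+\mu^n(G_t\triangle G_u)
$$
on $T^*$ is separable, because $\X$ is countably generated. By the
Lindel\"of property, the union of all small open sets is small. Its
complement $K$ is therefore nonempty, and no nonempty relatively open subset
of $K$ is small. Choose a countable dense set $D\subseteq K$, and define for
$t\in D$
$$
 g_{t,r}=\sup\{f_u:u\in D,\ d(t,u)<r\},\qquad
 f_t^+=\lim_{r\downarrow0}g_{t,r}.
$$
If $u\in K$ and $d(t,u)<r$, then $f_u$ is an $L^1(\mu)$-limit of functions
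appearing in this supremum, so $f_u\le g_{t,r}$ a.e. The set of such $u$ is
not small, and hence $\mu(g_{t,r})>q'$. It follows that
\begin{equation}
\label{eq:env}
 \mu(f_t^+)\ge q'\quad\text{for every }t\in D.
\end{equation}

\emph{Step 2: raising the function at one point.}
Let $S\sim\mu^n$ and $Y_1,Y_2,\ldots\sim\mu$ be independent. We claim that
almost surely, for all $t\in D$, $j\ge1$ and $\varepsilon>0$, there is
$u\in D$ with
\begin{equation}
\label{eq:move}
 \one_{G_u}(S)=\one_{G_t}(S),\qquad
 |f_u(Y_i)-f_t(Y_i)|<\varepsilon\ \ (i<j),\qquad
 f_u(Y_j)>f_t^+(Y_j)-\varepsilon.
\end{equation}
We may fix $t$, $j$ and a rational $\varepsilon$. The event in question is
measurable since $D$ is countable, so by Fubini's theorem we may also fix
$Y_j=y$. Choose $u_k\in D$ with $d(t,u_k)<2^{-k}$ and
$f_{u_k}(y)>f_t^+(y)-\varepsilon$. As the distances are summable,
$f_{u_k}\to f_t$ $\mu$-a.e.\ and $\one_{G_{u_k}}\to\one_{G_t}$ $\mu^n$-a.e.
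The sequence $(u_k)$ does not depend on $S,Y_1,\dots,Y_{j-1}$. Thus almost
surely \eqref{eq:move} holds with $u=u_k$ for large $k$.

\emph{Step 3: raising it at many points.}
Let $\eta=(q'-q)/3$, fix $\tau_0\in D$, and enumerate $D$. Define $\tau_j$
recursively as the first element of $D$ such that
$$
 \one_{G_{\tau_j}}(S)=\one_{G_{\tau_0}}(S),\qquad
 f_{\tau_j}(Y_i)>f^+_{\tau_{i-1}}(Y_i)-\eta\quad(1\le i\le j).
$$
Such an element exists a.s.: apply \eqref{eq:move} to $t=\tau_{j-1}$, with
$\varepsilon<\eta$ small enough to preserve the $j-1$ strict inequalities
already obtained. The index $\tau_j$ is a measurable function of
$S,Y_1,\dots,Y_j$. By \eqref{eq:env}, the bounded variable
$f^+_{\tau_{i-1}}(Y_i)$ therefore has conditional mean at least $q'$ given
$S,Y_1,\dots,Y_{i-1}$. Chebyshev's inequality for martingale differences
gives
\begin{equation}
\label{eq:raised}
 \mathbf{P}\bigg[\frac1m\sum_{i=1}^mf_{\tau_m}(Y_i)>q+\eta\bigg]
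 \xrightarrow{m\to\infty}1.
\end{equation}

For $z\in X^N$, let $\nu_z=\frac1N\sum_i\delta_{z_i}$. Let $p(z)$ be
$N^{-n}$ times the number of tuples of distinct indices $(i_1,\dots,i_n)$
such that
\begin{equation}
\label{eq:count}
 (z_{i_1},\dots,z_{i_n})\in G_t\quad\text{and}\quad\nu_z(f_t)>q
 \qquad\text{for some }t\in D.
\end{equation}
Take $N=n+m$ and $Z=(S,Y_1,\dots,Y_m)\sim\mu^N$. For large $m$, the tuple
$(1,\dots,n)$ satisfies \eqref{eq:count} with $t=\tau_m$ whenever
$S\in G_{\tau_0}$ and the event in \eqref{eq:raised} occurs. By
exchangeability,
$$
 \liminf_{N\to\infty}\int p\,d\mu^N\ge\mu^n(G_{\tau_0})>\delta.
$$
Fix $N$ for which $\{p>\delta\}$ has positive $\mu^N$-measure.

\emph{Step 4: returning to the model.}
The measure $\nu_z$ need not belong to $\Pm(\lambda)$, so we smooth it. Let
$(\pi_k)$ be successively finer finite partitions that generate $\X$, write
$\pi_k(x)$ for the atom containing $x$, and set
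$$
 \nu_{z,k}=\frac1N\sum_{i=1}^N\mu(\,\cdot\,|\pi_k(z_i))\in\Pm(\lambda).
$$
By martingale convergence, for $\mu^N$-a.e.\ $z$ we have
$$
 \nu_{z,k}(f_t)\to\nu_z(f_t),\qquad
 \Big(\bigotimes_{j=1}^n\mu(\,\cdot\,|\pi_k(z_{i_j}))\Big)(G_t)
 \to\one_{G_t}(z_{i_1},\dots,z_{i_n})
$$
for all $t\in D$ and all distinct $i_1,\dots,i_n$. Define
$$
 \Pi(\nu)=\nu^n\Big(\bigcup\{G_t:t\in D,\ \nu(f_t)>q\}\Big).
$$
Expanding $\nu_{z,k}^n$ into $N^n$ product measures shows that
$\liminf_k\Pi(\nu_{z,k})\ge p(z)$ for a.e.\ $z$. Hence $\Pi(\nu)>\delta$ for
some $\nu\in\Pm(\lambda)$. On the set that defines $\Pi(\nu)$, some $t$
satisfies $U_n(t)<q<\nu(f_t)$. This contradicts the validity of $U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Choose measures $\lambda_1,\lambda_2,\ldots$ equivalent to $\lambda$ that
are dense in $\Pm(\lambda)$ for total variation. Apply Proposition
\ref{prop:key} to every $\lambda_j$, every $n$ and all rational $q<q'$. List
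all the resulting functions, together with $g_1=1$, as $(g_k)$.

Suppose that $\mu^n\{U_n(t)<q\}>\delta$ for some $\mu\in\Pm(\lambda)$, and
let $\varepsilon>0$. Choose $\lambda_j$ within $\varepsilon$ of $\mu$, and
close enough that $\lambda_j^n\{U_n(t)<q\}>\delta$. Using two rationals in
$(q,q+\varepsilon)$, we find $k$ with $f_t\le g_k$ $\lambda$-a.e.\ and
$\lambda_j(g_k)\le q+\varepsilon$. Thus $\mu(g_k)\le q+2\varepsilon$. As
$\varepsilon$ is arbitrary,
\begin{equation}
\label{eq:inf}
 \inf\{\mu(g_k):f_t\le g_k\ \lambda\text{-a.e.}\}\le q.
\end{equation}
By the law of large numbers, the upper limit of \eqref{eq:occam} is a.s.\ at
most this infimum. So the bracketing bound subsumes $U$.

If $U$ is consistent, then \eqref{eq:inf} holds for $\mu=\lambda$ and every
$q>\lambda(f_t)$, so $\F$ is countably bracketed. Conversely, let $(g_k)$ be
as in Definition \ref{defn:bracket}. A bounded sequence that tends to zero
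in $L^1(\lambda)$ does so in $L^1(\mu)$ for every $\mu\ll\lambda$. The
infimum in \eqref{eq:inf} therefore equals $\mu(f_t)$, and \eqref{eq:occam}
is consistent.
\end{proof}

\begin{rem}
The function $\Pi$ is lower semicontinuous for total variation. Proposition
\ref{prop:key} thus only requires $U$ to be valid on a dense subset of
$\Pm(\lambda)$. For densities on $\mathbb{R}^d$, validity under all finite
Gaussian mixtures is enough.
\end{rem}

\begin{proof}[Proof of Corollary \ref{cor:dep}]
By Theorem \ref{thm:fixed}, there are $(g_k)$ as in Definition
\ref{defn:bracket}. Replace the square root in \eqref{eq:occam} by
$\sqrt{2^kv_n/\delta}$. Chebyshev's inequality and a union bound over $k$
give validity. Consistency follows as above, since $\mu_n(g_k)\to\mu(g_k)$
in probability.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:main}

From now on $\F$ is a Borel family, and $X$ carries a Polish topology that
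generates $\X$. The equivalence $1\Leftrightarrow2$ is contained in Theorem
\ref{thm:fixed}.

\subsection{$2\Rightarrow3$}
\label{sec:easy}

Let $\iota,\alpha,\beta$ be as in Definition \ref{defn:cut}. Let $m$ be the
coin-tossing measure on $\Can$, and let $\lambda$ be its image under
$\iota$. Given any sequence $(g_k)$, put $A_k=\{g_k\circ\iota\le\beta\}$.
Whenever $m(A_k)>0$, choose a cylinder $O_k$ with $m(O_k)\le2^{-k-1}$ and
$m(O_k\cap A_k)>0$. The union $O$ of these cylinders is open, and
$m(O)\le1/2$.

Let $f_t$ cut out $O$, and suppose that $f_t\le g_k$ $\lambda$-a.e. Then
$m(A_k)=0$, since otherwise $f_t\circ\iota>\beta\ge g_k\circ\iota$ on the
non-null set $O_k\cap A_k$. Consequently
$\lambda(g_k-f_t)\ge(\beta-\alpha)/2$. Hence $\F$ is not countably bracketed
under $\lambda$.

\subsection{$3\Rightarrow2$}

Assume that $\F$ is not countably bracketed under $\lambda$. We say that a
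set-valued map is \emph{continuous in measure} if it is continuous for the
pseudometric $\lambda(A\triangle B)$. The failure of bracketing is a
statement modulo null sets, whereas Definition \ref{defn:cut} concerns every
point of a set that may well be null. The compact sets in the next lemma
let us pass from one to the other.

\begin{lem}
\label{lem:osc}
There are levels $\alpha<\beta$, a nonempty set $T_1\subseteq T$ with a
Polish topology, and compact sets $K_t^j\subseteq X$ for $t\in T_1$ and
$j\ge0$, such that:
\begin{enumerate}
\item $K_t^0\subseteq\{f_t<\alpha\}$, $\lambda(K_t^0)>0$, and
$K_t^j\subseteq\{f_t>\beta\}$ for $j\ge1$.
\item Each map $t\mapsto K_t^j$ is continuous in measure and for the
Hausdorff metric.
\item If $B\subseteq K_t^0$ has positive measure, then every neighborhood of
$t$ in $T_1$ contains a point $u$ such that $\lambda(B\cap K_u^j)>0$ for
some $j\ge1$.
\end{enumerate}
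\end{lem}

\begin{proof}
For rational $0<\alpha<\beta<1$ and $\varepsilon>0$, write
$L_t=\{f_t<\alpha\}$ and $H_t=\{f_t>\beta\}$. Call $V\subseteq T$
\emph{covered} if there is a countable family $\mathcal{A}\subseteq\X$ such
that for each $t\in V$, some $A\in\mathcal{A}$ satisfies
$$
 \lambda(A\cap H_t)=0,\qquad\lambda(L_t\setminus A)<\varepsilon.
$$
Suppose that $T$ is covered for every choice of $\alpha,\beta,\varepsilon$.
Consider the countably many functions $\beta\one_A+\one_{X\setminus A}$
obtained in this way. For each $t$, the infimum of those that dominate $f_t$
a.e.\ is at most $\beta$ a.e.\ on $\{f_t<\alpha\}$ for all rational
$\alpha<\beta$, so it equals $f_t$ a.e. Finite minima of these functions
would then bracket $\F$. We may therefore fix $\alpha,\beta,\varepsilon$ for
which $T$ is not covered.

By Fubini's theorem, $t\mapsto L_t$ and $t\mapsto H_t$ are Borel maps into
the separable measure algebra of $\lambda$. Refine the Polish topology of
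$T$, without changing its Borel sets, so that both are continuous
\cite[13.11]{Kec95}. Removing all covered open sets leaves a nonempty closed
set $T_0$, no nonempty relatively open subset of which is covered.

For $V$ in a countable base of $T_0$, let $H_V$ be the union of the $H_u$
over a countable dense set of $u\in V$. By continuity, $H_u\subseteq H_V$
a.e.\ for every $u\in V$. In particular, $H_V$ increases with $V$ modulo
null sets. If $t\in V$, then $\lambda(L_t\cap H_V)\ge\varepsilon$; otherwise
the single set $A=X\setminus H_V$ would show that a neighborhood of $t$ in
$T_0$ is covered. Hence
$$
 A_t=L_t\cap\bigcap_{V\ni t}H_V
$$
has measure at least $\varepsilon$ for every $t\in T_0$. The set
$\{(t,x):x\in A_t\}$ is Borel.

Lemma \ref{lem:compact} provides compact sets $K_t^0\subseteq A_t$ of
positive measure, and compact sets $K_t^j\subseteq H_t$ ($j\ge1$) whose
union is almost all of $H_t$. They depend on $t$ in a Borel way, both as
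compact sets and as elements of the measure algebra. The restrictions of all
these maps to some dense $G_\delta$ subset $T_1$ of $T_0$ are continuous
\cite[8.38]{Kec95}. This proves 1 and 2.

For 3, let $V$ be a basic neighborhood of $t$. Since $B\subseteq H_V$, we
have $\lambda(B\cap H_u)>0$ for some $u\in V$. This is an open condition on
$u$, so we can take $u\in T_1$. Then $\lambda(B\cap K_u^j)>0$ for some
$j\ge1$.
\end{proof}

Fix a complete metric $\rho$ on $T_1$. For $s\in\{0,1\}^k$, let $s'$ be $s$
without its last letter. For $I\subseteq\{0,1\}^k$, let
$I'=\{r\in\{0,1\}^{k-1}:r0,r1\in I\}$. By induction on $k$ we construct, for
all $s\in\{0,1\}^k$ and $I\subseteq\{0,1\}^k$, compact sets $Y_s$ of
positive measure, points $t_{k,I}\in T_1$, and integers $j(I,s)\ge0$ such
that
\begin{equation}
\label{eq:scheme}
 Y_s\subseteq K_{t_{k,I}}^{j(I,s)},\qquad\qquad
 j(I,s)\ge1\iff s\in I.
\end{equation}
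For $k\ge1$ we require in addition that
$$
 Y_s\subseteq Y_{s'},\qquad \operatorname{diam}Y_s<2^{-k},\qquad
 \rho(t_{k,I},t_{k-1,I'})<2^{-k},\qquad
 j(I,s)=j(I',s')\ \text{ if }s'\in I'.
$$

At level $k=0$ there is one word and there are two sets $I$. By Lemma
\ref{lem:osc}, there are $t,u\in T_1$ and $j\ge1$ such that
$K_t^0\cap K_u^j$ has positive measure. Take this intersection as the first
compact set. Use $t$ and the label $0$ for the empty set $I$, and use $u$
and the label $j$ for the other one.

Suppose level $k-1$ has been built. Let $Y_s$ be any compact subset of
$Y_{s'}$ of positive measure and diameter less than $2^{-k}$. Provisionally
set $t_{k,I}=t_{k-1,I'}$ and $j(I,s)=j(I',s')$. Everything now holds, except
that finitely many pairs $(I,s)$ have $s\in I$ and $j(I,s)=0$. For each of
them $s'\notin I'$. We correct these pairs one at a time.

For such a pair, $Y_s\subseteq K^0_{t_{k,I}}$. By continuity in measure,
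every $u$ close enough to $t_{k,I}$ satisfies
$$
 \lambda\big(Y_r\cap K_u^{j(I,r)}\big)>0
 \quad\text{for all }r\in\{0,1\}^k,\ r\ne s.
$$
By part 3 of Lemma \ref{lem:osc}, we can choose such a $u$, as close to
$t_{k,I}$ as we wish, with $\lambda(Y_s\cap K_u^j)>0$ for some $j\ge1$.
Replace $t_{k,I}$ by $u$ and $j(I,s)$ by $j$. Then replace each $Y_r$,
$r\in\{0,1\}^k$, by $Y_r\cap K_u^{j(I,r)}$. These sets still have positive
measure, and the inclusions in \eqref{eq:scheme} hold for $I$. They persist
for every other subset of $\{0,1\}^k$, because the sets $Y_r$ have only
shrunk. Making the finitely many moves small enough completes level $k$.

Let $\iota(\omega)$ be the unique point of $\bigcap_kY_{\omega|k}$. This
defines a continuous map $\Can\to X$. Given an open set $O$, let $I_k$ be
the set of words of length $k$ whose cylinders lie in $O$. Then
$I_k'=I_{k-1}$, so $t_{k,I_k}$ converges to some $t\in T_1$. For each
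$\omega$, the sequence $j(I_k,\omega|k)$ is eventually equal to a constant
$j$, and $j\ge1$ exactly when $\omega\in O$. By \eqref{eq:scheme} and
Hausdorff continuity, $\iota(\omega)\in K_t^j$. Thus $f_t\circ\iota>\beta$
on $O$ and $f_t\circ\iota<\alpha$ off $O$, and condition 3 fails.

\section{Proof of Theorem \ref{thm:free}}
\label{sec:free}

Suprema over cells are upper semianalytic functions of the sample, and hence
universally measurable. We use this without further comment.

We first check that $V^\chi$ is a distribution-free bound. Fix $s<n$ and a
color $k$, and condition on $S_s$. Let $C=\{u:\chi(u,S_s)=k\}$ be nonempty.
The variable
$$
 M=\sup_{u\in C}\frac1{n-s}\sum_{i=s+1}^nf_u(X_i)
$$
has conditional mean at least $\sup_{u\in C}\mu(f_u)$. It changes by at most
$1/(n-s)$ when one observation is changed. By McDiarmid's inequality
\cite{McD89}, it falls below its mean by more than the square root in
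\eqref{eq:split} with probability at most $\delta2^{-s-1-k}$. Summing over
$s\ge0$ and $k\ge1$ proves validity.

\subsection{Subsumption, and $a\Rightarrow b$}

Let $U$ be a distribution-free Borel bound. A \emph{block} of $S\in X^s$ is
a tuple of consecutive entries of $S$. Let $\chi(t,S)$ encode the finite
list of integers $\lceil s\,U_{|S'|}(t;S')\rceil$, where $S'$ ranges over
the nonempty blocks of $S$. We show that $V^\chi$ subsumes $U$.

Suppose that $\mu^n\{U_n(t)<q\}>\delta$. For $S\in X^n$, put
$C(S)=\{u:U_n(u;S)<q\}$. Consider $\sup_{u\in C(S)}\mu_m(f_u)$ for a fresh
sample of size $m$, with $\sup\varnothing=0$. Its expectation is
nonincreasing in $m$ by Jensen's inequality. By McDiarmid's inequality and
the Borel-Cantelli lemma, it converges a.s.\ to a constant $M(S)$.

Let $Z\sim\mu^N$, and apply the validity of $U_n$ to the empirical measure
$\nu_Z$. A sample of size $n$ from $\nu_Z$ uses distinct indices with
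probability at least $1-n^2/N$. By exchangeability, therefore,
$$
 \mathbf{P}\Big[\sup_{u\in C(Z_1,\dots,Z_n)}\nu_Z(f_u)>q\Big]
 \le\delta+\frac{n^2}{N}.
$$
Letting $N\to\infty$ gives $\mu^n\{M>q\}\le\delta$. So the tuples $S'$ with
$U_n(t;S')<q$ and $M(S')\le q$ have positive $\mu^n$-measure.

Almost surely, such an $S'$ is a block of $S_s$ for all large $s$. Once also
$1/s<q-U_n(t;S')$, we have $[t,S_s]\subseteq C(S')$. For this fixed $s$, the
corresponding term of \eqref{eq:split} has upper limit at most
$M(S')\le q$. This proves subsumption, and with it $a\Rightarrow b$.

\subsection{$b\Rightarrow a$}

The only issue is that $V^\chi$ need not be Borel. The set
$$
 A=\{(t,x,q)\in T\times X^{<\omega}\times\mathbb{Q}_+:
 |x|\ge1,\ V^\chi_{|x|}(t;x)<q\}
$$
is coanalytic. Say that a subset $R$ of this product has property $\Phi$ if
$$
 \mu^n\{x\in X^n:(t,x,q)\in R\}\to1
 \quad\text{for all }t,\ \mu\text{ and rational }q>\mu(f_t).
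$$
By $b$, the set $A$ has property $\Phi$. The property is built from
conditions of the form $\mu^n(\cdots)>1-1/j$ and the Borel condition
$q\le\mu(f_t)$, using countable unions, countable intersections and
universal quantifiers. By Theorem \ref{thm:refl}, some Borel set
$R\subseteq A$ has property $\Phi$. Then
$$
 U_n(t;x)=1\wedge\inf\{q:(t,x,q)\in R\}
$$
is Borel and consistent. It is valid because $U_n\ge1\wedge V_n^\chi$.

\subsection{$b\Rightarrow c$}

Suppose that a coloring $\chi$ violates the property in $c$ at some
$(t,\beta,P)$. Let $\mu$ be a nonatomic law on $P$, so that
$\mu(f_t)<\beta$. The sample points are a.s.\ distinct. For each $s<n$, some
$u\in[t,S_s]$ therefore has $f_u(X_i)\ge\beta$ for all $s<i\le n$. Thus
$V_n^\chi(t)\ge\beta$ a.s., and $V^\chi$ is not consistent.

\subsection{$c\Rightarrow b$}

We need to turn the exclusion of finite patterns into a bound on empirical
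frequencies. For a law $\mu$, a set $B\in\X$ and $\eta>0$, let
$$
 \mathcal{H}(B,\eta)=\{h\in L^\infty(\mu):0\le h\le\one_B,\ \mu(h)\ge\eta\}.
$$
This set is compact and metrizable in the weak$^*$ topology.

\begin{lem}
\label{lem:onesided}
Let $\mathcal{N}$ be a countable collection of universally measurable sets
$N\subseteq X^{m}$, where $m=m(N)$. Suppose that for each
$h\in\mathcal{H}(B,\eta)$, some $N\in\mathcal{N}$ has $(h\mu)^m(N)>0$. Let
$\mathcal{C}$ consist of the measurable sets $C\subseteq B$ such that
$C^m\cap N=\varnothing$ for all $N\in\mathcal{N}$. Then
$$
 \limsup_{n\to\infty}\,\sup_{C\in\mathcal{C}}\mu_n(C)\le\eta\quad\text{a.s.}
$$
\end{lem}

\begin{proof}
Let $\mathcal{A}$ be a countable algebra that generates $\X$ and contains
$B$. By the strong law for $U$-statistics \cite{Hoe61},
$\mu_n^m(E)\to\mu^m(E)$ a.s.\ for every universally measurable
$E\subseteq X^m$. Fix a sample path on which this holds for all
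$E\in\mathcal{A}$, and for all $E=R\setminus N$ with $N\in\mathcal{N}$ and
$R$ a finite union of rectangles with sides in $\mathcal{A}$.

Suppose that $\mu_n(C_n)>\eta$ along a subsequence, with
$C_n\in\mathcal{C}$. Put $\rho_n=\one_{C_n}\mu_n$. Along a further
subsequence, $\rho_n$ converges on $\mathcal{A}$ to an additive set function
bounded by $\one_B\mu$. The limit therefore agrees on $\mathcal{A}$ with
$h\mu$ for some $h\in\mathcal{H}(B,\eta)$. Since $\rho_n^m(N)=0$,
$$
 (h\mu)^m(R)=\lim\rho_n^m(R\setminus N)\le\mu^m(R\setminus N).
$$
Hence $(h\mu)^m(N)\le\mu^m(R\triangle N)$, which can be made arbitrarily
small. As this holds for every $N\in\mathcal{N}$, we have a contradiction.
\end{proof}

Let $\chi$ be as in $c$. For $S=(x_1,\dots,x_s)$, let $\chi'(t,S)$ encode
the colors $\chi(t,S')$ of all blocks $S'$ of $S$, including the empty one,
together with the integers $\lceil sf_t(x_i)\rceil$. We denote the cells of
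$\chi'$ by $[t,S]'$, and show that $V^{\chi'}$ is consistent.

Fix $t$, $\mu$, and $\varepsilon=1/L$ with $L$ a positive integer. Let $A$
be the set of atoms of $\mu$. For
$\beta\in\{\varepsilon,2\varepsilon,\dots,1\}$, put
$B_\beta=\{f_t<\beta\}\setminus A$ and
$$
 N_m^\beta(S)=\Big\{w\in X^m:\min_jf_u(w_j)<\beta
 \text{ for every }u\in[t,S]\Big\}.
$$
The relation $w\in N_m^\beta(S)$ is coanalytic in $(S,w)$. For
$h\in\mathcal{H}_\beta:=\mathcal{H}(B_\beta,\varepsilon^2)$, define
$$
 \Psi_\beta(S,h)=\sum_{m\ge1}2^{-m}(h\mu)^m\big(N_m^\beta(S)\big).
$$
This function is universally measurable in $S$. It is weak$^*$ continuous in
$h$, as one sees by approximating $N_m^\beta(S)$ in $\mu^m$-measure by
finite unions of rectangles.

For each $h\in\mathcal{H}_\beta$ there is an $s$ with
$\mu^s\{\Psi_\beta(\cdot,h)>0\}>0$. Otherwise, by Fubini's theorem, all the
sets $\{(S,w):w\in N_m^\beta(S)\}$ would be null for the powers of $h\mu$.
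This measure is nonzero, nonatomic and carried by $B_\beta$. Theorem
\ref{thm:myc} would then give an uncountable measurable set
$P\subseteq B_\beta$ that violates $c$.

Since $\mathcal{H}_\beta$ has a countable base, it follows that each $h$ has
a neighborhood $W$ for which $\{S:\inf_{W}\Psi_\beta(S,\cdot)>0\}$ has
positive measure. Finitely many such neighborhoods cover
$\mathcal{H}_\beta$. We obtain finitely many sets of tuples
$\Sigma_{\beta,i}$, each of positive measure, with the following property:
for any choice of $S_{\beta,i}\in\Sigma_{\beta,i}$, the collection
$\{N_m^\beta(S_{\beta,i})\}_{m,i}$ satisfies the hypothesis of Lemma
\ref{lem:onesided} with $B=B_\beta$ and $\eta=\varepsilon^2$.

Choose a finite set $A_0\subseteq A$ with $\mu(A\setminus A_0)<\varepsilon$.
Almost surely there is $s\ge L$ such that $S_s$ contains every point of
$A_0$ and a block $S_{\beta,i}$ from every $\Sigma_{\beta,i}$. Fix $s$ and
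condition on such a value of $S_s$. Every $u\in[t,S_s]'$ satisfies
$|f_u-f_t|\le\varepsilon$ on $A_0$, and so
$$
 f_u\le f_t+\varepsilon+\one_{A\setminus A_0}
 +\sum_\beta\one_{C_{u,\beta}},\qquad
 C_{u,\beta}=B_\beta\cap\{f_u\ge\beta\}.
$$
Also $u\in[t,S_{\beta,i}]$, so $C_{u,\beta}^m$ is disjoint from
$N_m^\beta(S_{\beta,i})$ for all $m$ and $i$. Apply Lemma
\ref{lem:onesided} to the observations after time $s$, once for each of the
$L$ values of $\beta$. This gives
$$
 \limsup_{n\to\infty}V_n^{\chi'}(t)\le
 \mu(f_t)+2\varepsilon+L\varepsilon^2=\mu(f_t)+3\varepsilon
 \quad\text{a.s.}
$$
Letting $L\to\infty$ finishes the proof.

\section{Proofs of Propositions \ref{prop:kernel} and \ref{prop:srm}}
\label{sec:examples}

For families of indicators, it suffices to consider $\beta=1$ in condition
$c$.

\subsection{Proof of Proposition \ref{prop:kernel}}

In multi-index notation, $H_d$ consists of the functions
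$e^{-|x|^2/2}\sum_ka_kx^k$ with finite squared norm $\sum_kk!\,a_k^2$. They
are real analytic, and the norm dominates the supremum norm.

\emph{Part i.}
Fix a dense sequence in $H_1$. Let $\chi(g,S)$ record whether $g=0$, and the
first term of the sequence within distance $1/(|S|+1)$ of $g$. Let
$P\subseteq\{g\le0\}$ be uncountable. If $g=0$, its cell is $\{0\}$ and
there is nothing to check. Otherwise $g$ has countably many zeros, so
$g(w)<0$ for some $w\in P$. If $S$ is a sufficiently long tuple of other
points of $P$, every function in $[g,S]$ is negative at $w$. Thus $c$ holds.

\emph{Part ii, dominated models.}
Suppose that $\F_{H_2}$ cuts out the open subsets of a Cantor set. This
property passes to Cantor subsets of $\Can$, and $\iota$ is continuous on
one of them. So there is a Cantor set $P\subseteq\mathbb{R}^2$ all of whose
relatively open subsets have the form $P\cap\{g>0\}$ with $g\in H_2$.

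The zero set of a nonzero analytic function $g$ on the plane is covered by
countably many analytic arcs. Indeed, at each zero some derivative
$\partial^kg$ vanishes and has nonzero gradient, and the implicit function
theorem applies. If some nonzero $g\in H_2$ has uncountably many zeros in
$P$, we replace $P$ by a Cantor subset that lies on one analytic arc. In
either case, every function in $H_2$ now vanishes identically on $P$ or has
countably many zeros there. Each set $P\cap\{g>0\}$ then has countable
boundary in $P$. But $P$ has open subsets with uncountable boundary. This
contradiction establishes condition 3 of Theorem \ref{thm:main}.

\emph{Part ii, distribution-free bounds.}
For a power series $\psi(x)=\sum a_kx^k$ with $\sum k!\,a_k^2<\infty$, set
$$
 g_\psi(x,y)=e^{-(x^2+y^2)/2}(\psi(x)-y)\in H_2.
$$
Let $\varphi(x)=\sum_k\xi_kx^k/k!$ with i.i.d.\ standard Gaussian $\xi_k$,
and let $x_1,x_2,\ldots$ be i.i.d.\ uniform on $[0,1]$, independent of
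$\varphi$. Put $z_i=(x_i,\varphi(x_i))$ and $S=(z_1,\dots,z_s)$. The values
of $\varphi$ at distinct points form a nondegenerate Gaussian vector, by the
Vandermonde determinant. So, conditionally on $S$ and
$x_{s+1},\dots,x_{s+m}$, the vector $v=(\varphi(x_{s+j}))_{j\le m}$ has a
density on $\mathbb{R}^m$.

Let $\chi$ be any coloring. The conditioning determines the analytic sets
$$
 E_k=\{(\psi(x_{s+j}))_{j\le m}:\chi(g_\psi,S)=k\}\subseteq\mathbb{R}^m,
$$
and $v\in E_k$ for $k=\chi(g_\varphi,S)$. By the Lebesgue density theorem,
almost every point of $E_k$ lies strictly below another point of $E_k$ in
all coordinates. Hence, almost surely, some $g_\psi\in[g_\varphi,S]$ is
positive at all of $z_{s+1},\dots,z_{s+m}$.

By Fubini's theorem, we can fix $\varphi$ so that this holds for all $s,m$
and almost all $x_1,\dots,x_{s+m}$. Theorem \ref{thm:myc} gives an
uncountable measurable subset $P$ of the graph of $\varphi$ on which it
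holds for all tuples of distinct points. As $g_\varphi=0$ on $P$, the
coloring violates $c$.

\emph{Part iii.}
Every open set $O\subseteq(0,1)^d$ has the form $\{g>0\}$ with
$g\in C_c^\infty(\mathbb{R}^d)$. Given $(g_k)$, choose as in section
\ref{sec:easy} an open set $O\subseteq(0,1)^d$ of volume at most $1/2$ that
meets each non-null set $\{g_k<1\}\cap(0,1)^d$ in positive volume. Any $g_k$
that dominates $\one_O$ a.e.\ equals one a.e.\ on the cube. Thus $\F_H$ is
not countably bracketed under the standard Gaussian measure, and Theorem
\ref{thm:fixed} applies.

\subsection{Proof of Proposition \ref{prop:srm}}

Let $T=\Can$ and $X=\Can\times\Can$. For $t\ne y$, let $\ell(t,y)$ be the
first index at which $t$ and $y$ differ. Define
$$
 f_t(y,z)=z_{\ell(t,y)}\quad(y\ne t),\qquad f_t(t,z)=0.
$$
Let $\chi(t,S)$ record the first $|S|$ digits of $t$, and whether $S$ has a
point in $\{t\}\times\Can$. Let $P\subseteq\{f_t=0\}$ be uncountable. If $P$
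contains a point $w=(y,z)$ with $y\ne t$, take a tuple $S$ of $\ell(t,y)$
other points of $P$. Then $f_u(w)=f_t(w)=0$ for all $u\in[t,S]$. Otherwise
$P\subseteq\{t\}\times\Can$, and $[t,S]=\{t\}$ for every nonempty tuple $S$
from $P$. So condition $c$ holds.

Now let $T_1,T_2,\ldots\subseteq T$ be given. Each $T_k$ has countably many
isolated points, so we can choose $t$ that is isolated in none of them. Let
$\mu$ be the product of $\delta_t$ and the coin-tossing measure. If
$t\in T_k$, then infinitely many of the coordinate functions $z_\ell$ agree
$\mu$-a.e.\ with some $f_u$, $u\in T_k$. They are independent with mean
$1/2$, so almost surely one of them vanishes on the whole sample. No $f_u$
has mean larger than $1/2$, and the proposition follows.

\appendix

\section{Tools from descriptive set theory}
\label{app:dst}

The following theorem of Mycielski \cite{Myc67} is usually stated for
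Lebesgue measure. The isomorphism theorem for measures \cite[17.41]{Kec95}
transfers it to standard spaces.

\begin{thm}
\label{thm:myc}
Let $\rho$ be a nonzero finite nonatomic measure on a standard space $X$,
and let $N_k\subseteq X^{m_k}$ be $\rho^{m_k}$-null for $k\ge1$. There is an
uncountable measurable set $P\subseteq X$ such that no tuple of distinct
points of $P$ belongs to any $N_k$.
\end{thm}

We also use inner regularity with a parameter. This is well known, and the
proof is short.

\begin{lem}
\label{lem:compact}
Let $T,X$ be Polish, let $\lambda$ be a probability measure on $X$, and let
$R\subseteq T\times X$ be Borel. For each $\varepsilon>0$ there is a Borel
set $K\subseteq R$ with compact sections $K_t$ such that
$\lambda(R_t\setminus K_t)\le\varepsilon$ for all $t$. The map
$t\mapsto K_t$ into the space of compact subsets of $X$ is Borel.
\end{lem}

\begin{proof}
The first assertion holds for finite unions of Borel rectangles, by inner
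regularity. It passes to countable intersections, by intersecting
approximations with errors $\varepsilon2^{-j}$. Suppose it holds for sets
$R^j\uparrow R$. Let $j(t)$ be the least $j$ with
$\lambda(R_t\setminus R^j_t)\le\varepsilon/2$. This is a Borel function, and
over $\{t:j(t)=j\}$ we use an $\varepsilon/2$-approximation of $R^j$. The
monotone class theorem now gives the first assertion. The second holds for
every Borel set with compact sections \cite[28.8]{Kec95}.
\end{proof}

The last result combines the Kond\^o-Tugu\'e theorem \cite[29.26]{Kec95},
applied to complements, with the first reflection theorem
\cite[35.10]{Kec95}.

\begin{thm}
\label{thm:refl}
Let $Y$ be a Polish space.
\begin{enumerate}
\item If $Z$ is Polish and $A\subseteq Z\times Y$ is coanalytic, then for
every $r$ the set of pairs $(z,\nu)$, with $\nu$ a probability measure on
$Y$ and $\nu(A_z)>r$, is coanalytic.
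\item Let $\Phi$ be a property of subsets of $Y$ such that
$\{z:A_z\text{ has }\Phi\}$ is coanalytic for every Polish $Z$ and every
coanalytic $A\subseteq Z\times Y$. Then every coanalytic set with property
$\Phi$ has a Borel subset with property $\Phi$.
\end{enumerate}
\end{thm}

\begin{thebibliography}{99}

\bibitem{BS56} R. R. Bahadur and L. J. Savage. The nonexistence of certain
statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.}
27 (1956), 1115--1122.

\bibitem{Bar20} R. F. Barber. Is distribution-free inference possible for
binary regression? \emph{Electron. J. Stat.} 14 (2020), 3487--3524.

\bibitem{BBL02} P. L. Bartlett, S. Boucheron and G. Lugosi. Model selection
and error estimation. \emph{Mach. Learn.} 48 (2002), 85--113.

\bibitem{BI94} G. M. Benedek and A. Itai. Nonuniform learnability.
\emph{J. Comput. System Sci.} 48 (1994), 311--323.

\bibitem{BEHW87} A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth.
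Occam's razor. \emph{Inform. Process. Lett.} 24 (1987), 377--380.

\bibitem{BFT78} J. Bourgain, D. H. Fremlin and M. Talagrand. Pointwise
compact sets of Baire-measurable functions. \emph{Amer. J. Math.} 100
(1978), 845--886.

\bibitem{Don88} D. L. Donoho. One-sided inference about functionals of a
density. \emph{Ann. Statist.} 16 (1988), 1390--1420.

\bibitem{Dud99} R. M. Dudley. \emph{Uniform Central Limit Theorems}.
Cambridge University Press, 1999.

\bibitem{GKK23} A. Gollakota, A. R. Klivans and P. K. Kothari. A
moment-matching approach to testable learning and a new characterization of
Rademacher complexity. \emph{Proc. 55th ACM Symposium on Theory of
Computing}, 2023.

\bibitem{Hoe61} W. Hoeffding. The strong law of large numbers for
$U$-statistics. Institute of Statistics Mimeo Series 302, University of
North Carolina, 1961.

\bibitem{Kec95} A. S. Kechris. \emph{Classical Descriptive Set Theory}.
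Springer, 1995.

\bibitem{Kol01} V. Koltchinskii. Rademacher penalties and structural risk
minimization. \emph{IEEE Trans. Inform. Theory} 47 (2001), 1902--1914.

\bibitem{LX26} S. Li and Y. Xu. Pointwise generalization in deep neural
networks. arXiv:2605.18598, 2026.

\bibitem{LN99} G. Lugosi and A. B. Nobel. Adaptive model selection using
empirical complexities. \emph{Ann. Statist.} 27 (1999), 1830--1864.

\bibitem{MP11} W. Marciszewski and G. Plebanek. On measures on Rosenthal
compacta. arXiv:1104.2639, 2011.

\bibitem{McD89} C. McDiarmid. On the method of bounded differences. In
\emph{Surveys in Combinatorics 1989}, Cambridge University Press, 148--188.

\bibitem{Myc67} J. Mycielski. Algebraic independence and measure.
\emph{Fund. Math.} 61 (1967), 165--169.

\bibitem{SBWA98} J. Shawe-Taylor, P. L. Bartlett, R. C. Williamson and
M. Anthony. Structural risk minimization over data-dependent hierarchies.
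\emph{IEEE Trans. Inform. Theory} 44 (1998), 1926--1940.

\bibitem{Sol94} S. Solecki. Covering analytic sets by families of closed
sets. \emph{J. Symbolic Logic} 59 (1994), 1022--1031.

\bibitem{Tal87} M. Talagrand. The Glivenko-Cantelli problem. \emph{Ann.
Probab.} 15 (1987), 837--870.

\bibitem{vH13} R. van Handel. The universal Glivenko-Cantelli property.
\emph{Probab. Theory Related Fields} 155 (2013), 911--934.

\bibitem{Vap98} V. N. Vapnik. \emph{Statistical Learning Theory}. Wiley,
1998.

\end{thebibliography}

\end{document}
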